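\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\TN}{\mathrm{TN}^\circ}
\newcommand{\rk}{\mathrm{R}}
\newcommand{\Rmin}{\mathrm{R}_{\min}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\wK}{\widetilde K}
\newcommand{\br}{\mathbf r}

\title{On the Least CP Rank for a Given Tree Tensor Network Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how small the CP rank of a tensor can be when its tree tensor network rank is prescribed. Iterating an inequality of Wang and Seigal gives a lower bound that counts the components of the superlevel sets of the bond dimensions. For every tree, every field and all physical dimensions, we prove that an admissible tuple attains this bound if and only if each bond dimension can be split into two parts that satisfy explicit inequalities at the vertices. Branching trees present a further obstruction, which large physical dimensions do not remove. We compute it, and obtain an exact formula for the least CP rank whenever each bond dimension is at least two and at most the physical dimensions at its two ends. In both results the minimum is attained by a tensor of zeros and ones whose CP rank equals its number of ones.
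\end{abstract}

\maketitle

\section{Introduction}
A tensor of high order is usually compressed in one of two ways. A CP decomposition writes it as a sum of elementary tensors, and the least number of terms is the \textit{CP rank} $\rk(T)$. A tree tensor network writes it as a contraction of small tensors along a tree, and the least tuple of bond dimensions is the \textit{tree tensor network rank}. Jovcheva, Seynnaeve, and Vannieuwenhoven \cite{JSV} determined which tuples occur. Their witnesses are generic networks, whose CP rank can be exponential in the order.

We ask about the opposite extreme: \textit{how few elementary tensors are needed to produce a given tree tensor network rank?} Each bond dimension is the rank of a flattening, so the largest of them is a lower bound. The answer, however, depends on how the bond dimensions rise and fall along the tree.

\begin{example}\label{ex:path}
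On a path with four vertices, the tuple $(3,3,3)$ is the rank of $e_0^{\otimes4}+e_1^{\otimes4}+e_2^{\otimes4}$, which has three terms. Put $P=e_0\otimes e_0$ and $Q=e_1\otimes e_1+e_2\otimes e_2$. The smaller tuple $(3,2,3)$ is the rank of $Q\otimes P+P\otimes Q$, which has four terms, and no tensor with three terms has this rank (Section \ref{sec:bound}). Thus lowering a bond dimension can raise the least CP rank.
\end{example}

\begin{example}\label{ex:spider}
Attach $k\ge2$ paths of length two to a central vertex with trivial physical space. Give the inner edges bond dimension $2$ and the outer edges bond dimension $3$. This tuple is the rank of
\[
Q\otimes P\otimes\dots\otimes P+P\otimes Q\otimes\dots\otimes P+\dots+P\otimes\dots\otimes P\otimes Q,
\]
which has $2k$ terms. The bound that settles Example \ref{ex:path} gives only $k+2$. Theorem \ref{thm:exact} shows that $2k$ is optimal.
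\end{example}

\subsection{Related work}
Carlini and Kleppe \cite{CK} characterised the multilinear ranks of tensors, which is the case of a star. Ye and Lim \cite{YL} identified tree tensor network ranks with ranks of flattenings and compared them with the CP rank. The characterisation of the possible tuples on all trees is the main result of \cite{JSV}. Exponential lower bounds on the CP rank of \textit{generic} networks were proved by Cohen, Sharir, and Shashua \cite{CSS} in a hierarchical format, and by Khrulkov, Novikov, and Oseledets \cite{KNO} for tensor trains.

The closest lower bound valid for \textit{every} tensor is due to Wang and Seigal \cite[Theorem 1.8]{WS}, who applied Sylvester's rank inequality across one bipartition of the factors. Our starting bound \eqref{eq:chi-bound} is their inequality applied at every edge, and we claim no novelty for that step. Lovitz and Petrov \cite{LP} gave a different extension of Sylvester's inequality, in terms of the Kruskal ranks of a given decomposition. We know of no earlier work that minimises the CP rank over the tensors of a prescribed rank on a general tree.

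Our proofs use three established techniques: the substitution method \cite{BCS}, stabilisers of componentwise products of linear spaces, as in Kneser's theorem for codes \cite{MZ}, and the path-reversal argument for Hakimi's orientation theorem \cite{Hak}. The second is closely related to the splitting of sets of elementary tensors in \cite{LP}.

\subsection{Tensor networks}\label{sec:prelim}
Let $\Bbbk$ be a field and $G=(V,E)$ a tree with at least one edge. Each vertex $i$ has a physical space $\mathbb V_i=\Bbbk^{n_i}$ with $n_i\ge1$, and each edge has a bond dimension $r_{ij}=r_{ji}\ge1$. For $A\subseteq V$ put $\mathbb V_A=\bigotimes_{i\in A}\mathbb V_i$. An \textit{arc} is an ordered pair $(i,j)$ of neighbours. Its \textit{branch} $B_{ij}$ is the set of vertices on the side of $i$ when the edge is removed. Sums and products over $k\ne j$ at a vertex $i$ run over $\nb(i)\setminus\{j\}$. We write $T(\xi)$ for the contraction of a tensor with a covector on some of its factors, and $x_+=\max\{x,0\}$.

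Let $\TN(G,\br)$ be the set of $T\in\mathbb V_V$ whose flattening along $B_{ij}\sqcup B_{ji}$ has rank exactly $r_{ij}$ for every edge. A tensor with physical and bond factors is \textit{bond-concise} if its flattening along each bond factor has rank equal to the dimension of that factor. We use the following facts.

\begin{enumerate}[label=(F\arabic*)]
\item A tensor lies in $\TN(G,\br)$ if and only if it is the contraction of bond-concise local tensors $T_i\in\mathbb V_i\otimes\bigotimes_{j\in\nb(i)}\Bbbk^{r_{ij}}$ \cite[Theorem 3.9]{JSV}.
\item In such a network, contracting the local tensors of a connected set $D\subseteq V$ gives a bond-concise tensor $T_D$ \cite[Lemma 3.1]{JSV}. Its factors are the $\mathbb V_i$ with $i\in D$ and the bond spaces of the edges leaving $D$.
\item If $\Bbbk$ is infinite, then $\TN(G,\br)\neq\emptyset$ if and only if $\br$ is \textit{admissible} \cite[Theorem 3.11]{JSV}, that is,
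\begin{equation}\label{eq:adm}
r_{ij}\le n_i\prod_{k\ne j}r_{ik}\quad\text{for every arc }(i,j).
\end{equation}
\end{enumerate}

By (F2), merging each branch adjacent to $D$ into a single factor turns $T$ into the image of $T_D$ under injective maps on its bond factors. The merged tensor therefore has CP rank $\rk(T_D)$.

Extending the field preserves ranks of flattenings and cannot increase the CP rank. Hence we may assume that $\Bbbk$ is infinite when proving lower bounds, and the ``if'' part of (F1) holds over every field.

\subsection{Contributions}
We study the following quantities, with the physical dimensions understood.

\begin{definition}[Least CP rank and Euler number]
Put
\[
\Rmin(G,\br)=\min\{\rk(T):T\in\TN(G,\br)\}.
\]
Let $m_i=\max_{j\in\nb(i)}r_{ij}$. The \emph{Euler number} of $D\subseteq V$ is
\[
\chi(D)=\sum_{i\in D}m_i-\sum_{\{i,j\}\in E,\ i,j\in D}r_{ij},
\]
and we write $\chi=\chi(V)$.
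\end{definition}

The edges with $r_{ij}\ge t$ form a forest on the vertices with $m_i\ge t$. So $\chi$ is the number of components of this forest, summed over $t\ge1$. Wang and Seigal's inequality gives $\Rmin\ge\chi$, which leads to two questions.

\begin{enumerate}[label=Q\arabic*]
\item \textbf{Attainment:} For which bond dimensions and physical dimensions is $\Rmin(G,\br)=\chi$?
\item \textbf{Exact value:} What is $\Rmin(G,\br)$ when the physical dimensions are large?
\end{enumerate}

Theorem \ref{thm:attain} answers Q1 for every admissible tuple on every tree. The criterion is a refinement of \eqref{eq:adm} in which each bond is divided between its two directions. The main difficulty is necessity, since this division has to be recovered from an arbitrary CP decomposition. Theorem \ref{thm:exact} answers Q2 when all $r_{ij}\ge2$ and all $n_i\ge m_i$. It adds to $\chi$ an explicit correction, and the corrected lower bound holds for all physical dimensions. Both theorems hold over every field.

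\subsection{Outline}
Section \ref{sec:bound} recalls Wang and Seigal's inequality and sets up the tools for analysing equality in it. Section \ref{sec:main} proves the two main theorems. Section \ref{sec:practical} derives explicit criteria for common formats, and gives an example of different behaviour outside the scope of the theorems.

\section{Wang and Seigal's inequality on a tree}\label{sec:bound}
We include the short proof of the inequality because we need its intermediate steps.

\begin{lemma}[One cut {\cite[Theorem 1.8]{WS}}]\label{lem:cut}
Let $U$ be the contraction of $U'$ and $U''$ along a bond of dimension $r$, along which both have rank $r$. Let $U=\sum_{s=1}^N x_s\otimes y_s$ be a CP decomposition, with $x_s$ and $y_s$ the parts on the two sides. If the $x_s$ and the $y_s$ span spaces of dimensions $a$ and $b$, then
\[
a\ge\rk(U'),\qquad b\ge\rk(U''),\qquad a+b\le N+r.
\]
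In particular, $\rk(U)\ge\rk(U')+\rk(U'')-r$.
\end{lemma}

\begin{proof}
The slices of $U'$ along the bond span the column space of the flattening of $U$. They are therefore combinations of $a$ of the elementary tensors $x_s$, so $\rk(U')\le a$. The same holds for $U''$. The flattening has rank $r$ and is a product of matrices of ranks $a$ and $b$ with inner dimension $N$. Sylvester's inequality gives $r\ge a+b-N$.
\end{proof}

Let $T\in\TN(G,\br)$. Removing a set $F$ of edges divides $V$ into connected sets $D$. By (F2), we may apply Lemma \ref{lem:cut} to these edges one at a time, so
\begin{equation}\label{eq:partition}
\rk(T)\ge\sum_D\rk(T_D)-\sum_{\{i,j\}\in F}r_{ij}.
\end{equation}
The same argument applies to each $T_D$. Since $\rk(T_i)\ge m_i$, we obtain
\begin{equation}\label{eq:chi-bound}
\rk(T_D)\ge\chi(D)\ \text{ for connected }D,\qquad\text{and in particular}\qquad\rk(T)\ge\chi.
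\end{equation}

For $k\in B_{ij}$, let $k'$ be the next vertex on the path from $k$ to $j$. Define
\begin{equation}\label{eq:delta}
\delta_{ij}=\chi(B_{ij})-r_{ij}=\sum_{k\in B_{ij}}(m_k-r_{kk'})=m_i-r_{ij}+\sum_{l\ne j}\delta_{li}.
\end{equation}

\begin{definition}[Light and heavy branches]
The branch $B_{ij}$ is \emph{light} if $\delta_{ij}=0$, and \emph{heavy} otherwise. The tuple $\br$ is \emph{unimodal} if there is a vertex $i$ such that $B_{li}$ is light for all $l\in\nb(i)$.
\end{definition}

Thus $B_{ij}$ is light when the bond dimensions never increase along a path from $j$ into the branch. In that case $r_{ij}=m_i$, and every branch contained in $B_{ij}$ is light.

The next lemma is a form of the substitution method \cite{BCS}.

\begin{lemma}[Annihilating subspaces]\label{lem:subst}
Let $W_1,\dots,W_p$ be some of the factors of a tensor $U$, and let $H_k\subseteq W_k^*$ be subspaces. Suppose that $U(\eta)\ne0$ for all nonzero $\eta\in H_k$, and that $U(\eta\otimes\eta')=0$ for all $\eta\in H_k$ and $\eta'\in H_l$ with $k\ne l$. Then $\rk(U)\ge\sum_k\dim H_k$.
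\end{lemma}

\begin{proof}
Take a shortest decomposition of $U$. By the first hypothesis, its vectors in $W_1$ span $W_1/H_1^\perp$. Choose $\dim H_1$ of them that give a basis of this quotient, and project $W_1$ onto $H_1^\perp$ along their span. The image $U'$ of $U$ has CP rank at most $\rk(U)-\dim H_1$. For $\eta'\in H_l$ with $l\ne1$, the second hypothesis says that the projection fixes $U(\eta')$, so $U'(\eta')=U(\eta')$. Hence $U'$ satisfies the hypotheses for $H_2,\dots,H_p$, and we conclude by induction on $p$.
\end{proof}

We now attach linear spaces to a shortest decomposition of $T$ over an infinite field. Choose generic covectors $\gamma_i\in\mathbb V_i^*$ and rescale the terms so that
\[
T=\sum_{s=1}^N c_s\bigotimes_{i\in V}v_{i,s},\qquad c_s\ne0,\qquad\gamma_i(v_{i,s})=1.
\]
Give $\Bbbk^N$ the componentwise product and the nondegenerate form $\langle x,y\rangle=\sum_sc_sx_sy_s$, which satisfies $\langle xz,y\rangle=\langle x,zy\rangle$. A product of subspaces means the span of the products of their elements. For $A\subseteq V$, put $v_{A,s}=\bigotimes_{i\in A}v_{i,s}$ and
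\begin{align*}
L_A&=\{(\xi(v_{A,s}))_{s=1}^N:\xi\in\mathbb V_A^*\},& K_A&=L_{V\setminus A}^\perp,\\
S_A&=\{\sigma\in\Bbbk^N:\sigma L_A\subseteq L_A\},& \wK_A&=S_AK_A.
\end{align*}
Then $S_A$ is a unital subalgebra, $L_A$ contains $1$, and $L_{A\sqcup B}=L_AL_B$. An element stabilises a subspace if and only if it stabilises the orthogonal complement. It follows that
\begin{align}
&L_A\subseteq L_B,\quad S_A\subseteq S_B,\quad K_A\subseteq K_AL_{B\setminus A}\subseteq K_B&&\text{if }A\subseteq B,\label{eq:nested}\\
&S_AK_B=K_B&&\text{if }A\cap B=\emptyset.\label{eq:disjoint}
\end{align}

The dimension of $L_A$ is that of the span of the $v_{A,s}$. If $\xi\in\mathbb V_A^*$ and $\eta\in\mathbb V_{V\setminus A}^*$ represent $x\in L_A$ and $y\in L_{V\setminus A}$, then $T(\xi\otimes\eta)=\langle x,y\rangle$. So $T(\xi)=0$ exactly when $x\in K_A$, and the flattening along $A$ has rank
\[
\dim L_A-\dim(L_A\cap K_A)\ \ge\ \dim L_A+\dim L_{V\setminus A}-N.
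\]
This is Sylvester's inequality again. Equality holds if and only if $K_A\subseteq L_A$, in which case we call $A$ \textit{tight}. For a tight set, $K_A\subseteq\wK_A\subseteq L_A$.

\begin{lemma}[Orthogonality]\label{lem:orth}
If $A$ and $B$ are disjoint and tight, then $\wK_A\wK_B$ is orthogonal to $L_{V\setminus(A\cup B)}$. Equivalently, $T(\xi\otimes\eta)=0$ whenever $\xi$ and $\eta$ represent elements of $\wK_A$ and $\wK_B$.
\end{lemma}

\begin{proof}
By \eqref{eq:disjoint}, $\wK_A\wK_B=(S_BK_A)(S_AK_B)=K_AK_B$. Since $K_B\subseteq L_B$, the space $K_BL_{V\setminus(A\cup B)}$ lies in $L_{V\setminus A}$, which is orthogonal to $K_A$.
\end{proof}

For $A=B_{ij}$ we abbreviate the four spaces to $L_{ij}$, $K_{ij}$, $S_{ij}$ and $\wK_{ij}$.

\section{The main results on arbitrary trees}\label{sec:main}
Both theorems are governed by the following combinatorial object.

\begin{definition}[Admissible splitting]\label{def:split}
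A \emph{splitting} of $\br$ assigns an integer $h_{ij}\ge0$ to every arc so that $h_{ij}+h_{ji}=r_{ij}$. The \emph{load} of a vertex $i$ is $h_i=\sum_{k\in\nb(i)}h_{ki}$. The splitting is \emph{admissible} if every vertex $i$ satisfies both of the following conditions.
\begin{enumerate}[label=(S\arabic*)]
\item $h_i\le m_i$.
\item There is a neighbour $j$ with $r_{ij}=m_i$ such that $h_{ik}\ge1$ for all $k\ne j$ and
\[
r_{ij}\le\sum_{k\ne j}h_{ki}+n_i\prod_{k\ne j}h_{ik}.
\]
\end{enumerate}
\end{definition}

\begin{example}\label{ex:unimodal}
Let $\br$ be admissible and unimodal at the vertex $i$. Put $h_{uw}=r_{uw}$ and $h_{wu}=0$ whenever $u$ is closer to $i$ than $w$. The load of $i$ is $0$, and every other vertex $w$ has load $m_w$. At $w\neq i$ take $j$ to be the neighbour towards $i$, and at $i$ take any $j$ with $r_{ij}=m_i$. Then (S2) is an instance of \eqref{eq:adm}, so this splitting is admissible.
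\end{example}

We first construct tensors from a splitting. Divide the standard basis of each bond space into sets $\Sigma_{ij}$ and $\Sigma_{ji}$ of sizes $h_{ij}$ and $h_{ji}$, and call their elements \textit{states}. At the vertex $i$, the states in $\Sigma_{ki}$ are \textit{incoming} and those in $\Sigma_{ik}$ are \textit{outgoing}. A \textit{word} at $i$ consists of a letter in $\{1,\dots,n_i\}$ and a state on each incident edge. We identify words with basis tensors of the local space. A set $X_i$ of words is \textit{good} if each word contains at most one incoming state, each incoming state occurs in exactly one word, and the sum of the words is bond-concise.

\begin{lemma}[Counting terms]\label{lem:count}
If every vertex has a good set $X_i$, then $\TN(G,\br)$ contains a sum of $\sum_i|X_i|-\sum_{\{i,j\}\in E}r_{ij}$ standard basis tensors.
\end{lemma}

\begin{proof}
Let $T_i$ be the sum of the words in $X_i$. By (F1), the contraction lies in $\TN(G,\br)$. It is a sum of basis tensors, one for each family of words that agree on all edges.

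In such a family, the state on each edge is incoming at exactly one end. There are $|V|-1$ edges, so exactly one word of the family has no incoming state. Conversely, a word with no incoming state extends to exactly one family. Indeed, each of its states determines the word at the corresponding neighbour, all other states of that word are outgoing, and so on. The number of families is therefore $\sum_i(|X_i|-h_i)$. Finally, the loads add up to the sum of the bond dimensions.
\end{proof}

\begin{lemma}[Local construction]\label{lem:local}
There is a good set of size $\max\{m_i,h_i\}$ at the vertex $i$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item conditions \textup{(S1)} and \textup{(S2)} hold at $i$;
\item $h_i>m_i$, $n_i\ge m_i$, and $h_{ik}\ge1$ for all $k\in\nb(i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $j$ from (S2) and put $y=m_i-\sum_{k\ne j}h_{ki}$. The two conditions say that $h_{ji}\le y\le n_i\prod_{k\ne j}h_{ik}$. We first build $m_i$ distinct partial words, which omit the state towards $j$.

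Choose $y$ distinct partial words with only outgoing states, in such a way that $\min\{y,h_{ik}\}$ different states occur towards each $k\ne j$. To do so, number the outgoing states, start with the tuples $(\min\{t,h_{ik}\})_{k\ne j}$ for $1\le t\le\min\{y,\max_{k\ne j}h_{ik}\}$, and continue arbitrarily. At a leaf, simply take $y$ distinct letters.

Next, for each $k\ne j$ and each state in $\Sigma_{ki}$, add one partial word with this state and with outgoing states elsewhere. Towards $k$, a total of $m_i-h_{ki}\ge h_{ik}$ partial words carry an outgoing state. We can therefore choose the added words so that every outgoing state occurs.

Finally, assign the $m_i$ states towards $j$ bijectively to the partial words, giving the incoming ones to some of the first $y$. The slices of the resulting sum along the bond to $j$ are distinct basis tensors. Along any other bond the slices are nonzero, and they have disjoint supports because the state towards $j$ identifies the word. So the set is good.

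(b) For each $k$ and each $a\le h_{ki}$, take a word with the letter $a$, the $a$-th state of $\Sigma_{ki}$, and outgoing states elsewhere. Since $h_i-h_{ki}>h_{ik}$, we can make every outgoing state occur. Any two of these $h_i$ words differ in at least two positions. Hence the slices along each bond are nonzero and have disjoint supports.
\end{proof}

With no incoming states, part (a) gives a bond-concise local tensor under \eqref{eq:adm} alone. So $\Rmin(G,\br)$ is defined for admissible $\br$ over finite fields as well.

We turn to the converse. In the next three lemmas, $\Bbbk$ is infinite and $T\in\TN(G,\br)$ has CP rank $\chi$. We fix a network as in (F1) and a shortest decomposition of $T$.

Equality in \eqref{eq:partition}, with all edges removed, gives $\rk(T_i)=m_i$ for all $i$. For every edge, Lemma \ref{lem:cut} and \eqref{eq:chi-bound} give
\[
\chi=\chi(B_{ij})+\chi(B_{ji})-r_{ij}\le\dim L_{ij}+\dim L_{ji}-r_{ij}\le\chi.
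\]
Hence every branch is tight and $\dim K_{ij}=\delta_{ij}$.

The quotient $L_{ki}/K_{ki}$ is $\mathbb V_{B_{ki}}^*$ modulo the covectors that annihilate $T$. By (F2), this is the dual of the bond factor of $T_i$ towards $k$. Under this identification, the value of $T_i$ on a covector representing $a\in L_{\{i\}}$ and on the classes of $x_k\in L_{ki}$ is $\langle a,\prod_kx_k\rangle$.

\begin{lemma}[Injectivity towards a largest bond]\label{lem:generic}
For generic covectors $\gamma_v$, the following holds at every vertex $i$. If $r_{ij}=m_i$ and $l\in\nb(i)\setminus\{j\}$, then $L_{li}\cap K_{ij}=K_{li}$.
\end{lemma}

\begin{proof}
Write $T_i=\sum_{t=1}^{m_i}a_t\otimes\bigotimes_{k\in\nb(i)}b_{k,t}$. By bond-conciseness, the $b_{j,t}$ form a basis and the $b_{l,t}$ span their bond space. The class $\beta_k$ of $1$ in $L_{ki}/K_{ki}$ is the contraction of $T_{B_{ki}}$ with $\bigotimes_{v\in B_{ki}}\gamma_v$. By (F2), $\beta_k(b_{k,t})$ is a nonzero polynomial in the $\gamma_v$. So for a generic choice, all the numbers $\beta_k(b_{k,t})$ and $\gamma_i(a_t)$ are nonzero.

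Let $x\in L_{li}$ have class $\xi$. Then $x\in K_{ij}=L_{ji}^\perp$ if and only if
\[
\sum_t\gamma_i(a_t)\,\xi(b_{l,t})\prod_{k\ne j,l}\beta_k(b_{k,t})\;b_{j,t}=0.
\]
This is equivalent to $\xi(b_{l,t})=0$ for all $t$, and thus to $\xi=0$.
\end{proof}

We fix such covectors. The following lemma is the central step.

\begin{lemma}[Propagation of stabilisers]\label{lem:stab}
For every arc $(i,k)$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $x\in\Bbbk^N$ satisfies $S_{ik}x\subseteq K_{ik}$, then $x=0$.
\item If $j\ne k$ is a neighbour of $i$ with $r_{ij}=m_i$, then $L_{B_{ik}\setminus B_{ji}}\subseteq S_{ik}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|B_{ik}|$, so (a) is known for the arcs $(l,i)$ with $l\ne k$. Let $j$ be any neighbour of $i$ with $r_{ij}=m_i$, possibly $j=k$. We claim that for every $l\ne j,k$,
\begin{equation}\label{eq:component}
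x=\sum_{u\ne j}\alpha_u,\quad\alpha_u\in K_{ui},\quad S_{li}x\subseteq K_{ij}\qquad\Longrightarrow\qquad\alpha_l=0.
\end{equation}
Let $\sigma\in S_{li}$. For $u\ne j,l$, we have $\sigma\alpha_u\in K_{ui}\subseteq K_{ij}$ by \eqref{eq:disjoint} and \eqref{eq:nested}. Hence $\sigma\alpha_l\in K_{ij}$. Also $\sigma\alpha_l\in L_{li}$ by tightness, so $\sigma\alpha_l\in K_{li}$ by Lemma \ref{lem:generic}. Now (a) for the arc $(l,i)$ gives $\alpha_l=0$, as claimed.

Taking $x=0$ in \eqref{eq:component} shows that the spaces $K_{ui}$ with $u\ne j$ are independent. By \eqref{eq:delta}, their dimensions add up to $\delta_{ij}$. Therefore
\begin{equation}\label{eq:direct}
K_{ij}=\bigoplus_{u\ne j}K_{ui}.
\end{equation}

Suppose first that $j=k$, and let $S_{ik}x\subseteq K_{ik}$. Then $x\in K_{ij}$, and $S_{li}\subseteq S_{ik}$ for all $l\ne j$. By \eqref{eq:direct} and \eqref{eq:component}, $x=0$. This covers the base case, in which $i$ is a leaf.

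Suppose now that $j\ne k$. Put $Z=L_A$, where $A=B_{ik}\setminus B_{ji}=B_{ij}\setminus B_{ki}$. Let $z\in Z$ and $\kappa\in K_{ki}$. By \eqref{eq:nested}, $z\kappa\in K_{ij}$. For $l\ne j,k$, we also have $S_{li}z\kappa\subseteq zK_{ki}\subseteq K_{ij}$ by \eqref{eq:disjoint}. So \eqref{eq:direct} and \eqref{eq:component} give $z\kappa\in K_{ki}$. Thus $z$ stabilises $K_{ki}$, and hence also $K_{ki}^\perp=L_{ik}$. This proves (b).

To prove (a) in this case, let $S_{ik}x\subseteq K_{ik}$ and $\sigma\in S_{ji}\subseteq S_{ik}$. By (b), $Z\sigma x\subseteq K_{ik}=L_{ki}^\perp$. So $\sigma x$ is orthogonal to $ZL_{ki}=L_{ij}$, which means that $\sigma x\in K_{ji}$. By (a) for the arc $(j,i)$, we get $x=0$.
\end{proof}

Put $p_{ik}=\dim\wK_{ik}/K_{ik}$. If $B_{ik}$ is heavy, then $K_{ik}\ne0$, so $p_{ik}\ge1$ by Lemma \ref{lem:stab}(a).

\begin{lemma}[Capacity of a vertex]\label{lem:capacity}
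If $r_{ij}=m_i$, then
\[
m_i-\sum_{k\ne j}(r_{ik}-p_{ik})\le n_i\prod_{k\ne j}p_{ik}.
\]
\end{lemma}

\begin{proof}
Let $J=L_{ji}\cap\bigcap_{k\ne j}\wK_{ik}$. For $k\ne j$, we have $K_{ji}\subseteq\wK_{ik}$ and $L_{ji}\subseteq L_{ik}$, and $\wK_{ik}$ has codimension $r_{ik}-p_{ik}$ in $L_{ik}$. So $\dim J/K_{ji}$ is at least the left-hand side.

Let $x\in J$ and $k\ne j$. Lemma \ref{lem:stab}(b) gives $xL_{B_{ik}\setminus B_{ji}}\subseteq\wK_{ik}$. Hence the slice of $T_i$ at the class of $x$ vanishes whenever its argument towards $k$ lies in $\wK_{ik}^\perp/K_{ki}$. This subspace has codimension $p_{ik}$ in $L_{ki}/K_{ki}$. All these slices thus lie in one space of dimension $n_i\prod_{k\ne j}p_{ik}$. Since $T_i$ is bond-concise, the map from $J/K_{ji}$ to slices is injective.
\end{proof}

This is enough for the first main result.

\begin{theorem}[Attainment]\label{thm:attain}
Let $G$ be a tree with arbitrary physical dimensions over any field, and let $\br$ be admissible. The following are equivalent.
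\begin{enumerate}[label=(\roman*)]
\item $\Rmin(G,\br)=\chi$.
\item The tuple $\br$ has an admissible splitting.
\item Some tensor in $\TN(G,\br)$ has exactly $\chi$ nonzero entries, all equal to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Assume (ii). By Lemmas \ref{lem:count} and \ref{lem:local}(a), $\TN(G,\br)$ contains a sum of $\chi$ basis tensors. They are distinct by \eqref{eq:chi-bound}, which gives (iii). The same bound shows that (iii) implies (i).

\textbf{Necessity.} Let $T\in\TN(G,\br)$ have CP rank $\chi$. By \eqref{eq:chi-bound}, this remains true over an infinite extension field, so the preceding lemmas apply. By Example \ref{ex:unimodal}, we may assume that $\br$ is not unimodal.

Root the tree anywhere. For a vertex $i$ with parent $j$, put
\[
M_{ij}=\wK_{ij},\qquad M_{ji}=\wK_{ij}^\perp.
\]
Then $K_{uv}\subseteq M_{uv}\subseteq L_{uv}$ for every arc $(u,v)$, and the numbers $h_{uv}=\dim M_{uv}/K_{uv}$ form a splitting. Lemma \ref{lem:orth} gives $\wK_{ji}\subseteq\wK_{ij}^\perp$, so $h_{uv}\ge p_{uv}$ for every arc.

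To check (S1) at $i$, we apply Lemma \ref{lem:subst} to $T_i$ and the subspaces $M_{ki}/K_{ki}$. Its first hypothesis holds by bond-conciseness. For two children of $i$, the second hypothesis is Lemma \ref{lem:orth}. For a child $k$ and the parent $j$, it follows from
\[
\wK_{ki}L_{B_{ij}\setminus B_{ki}}\subseteq S_{ki}K_{ij}\subseteq\wK_{ij}=M_{ji}^\perp.
\]
We conclude that $h_i\le\rk(T_i)=m_i$.

To check (S2) at $i$, observe that at most one of the branches $B_{ik}$ is light. Otherwise every $B_{li}$ would lie in a light branch, and $\br$ would be unimodal. If there is a light one, let $j$ be the corresponding neighbour. If not, let $j$ be any neighbour with $r_{ij}=m_i$. In both cases $r_{ij}=m_i$, and $1\le p_{ik}\le h_{ik}$ for $k\ne j$. The function $n_i\prod_kx_k-\sum_kx_k$ is nondecreasing in each variable when all $x_k\ge1$. By Lemma \ref{lem:capacity},
\[
m_i-\sum_{k\ne j}r_{ik}\le n_i\prod_{k\ne j}p_{ik}-\sum_{k\ne j}p_{ik}\le n_i\prod_{k\ne j}h_{ik}-\sum_{k\ne j}h_{ik}.
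\]
Since $r_{ik}-h_{ik}=h_{ki}$, this is (S2).
\end{proof}

For large physical dimensions, the displayed inequality in (S2) follows from the positivity of the $h_{ik}$. Condition (S1) may still be impossible to meet. In Example \ref{ex:spider}, each of the $k$ heavy branches must send a state to a centre with $m_i=2$. We now show that each unit of unavoidable overload costs exactly one elementary tensor.

\begin{definition}[Overload]
Assume that all $r_{ij}\ge2$. A splitting is \emph{proper} if $h_{ij}\ge1$ whenever $B_{ij}$ is heavy. Its \emph{overload} is $\sum_i(h_i-m_i)_+$, and $\omega$ denotes the least overload of a proper splitting. For $D\subseteq V$, let $b(D)$ be the number of heavy branches $B_{ki}$ with $i\in D$ and $k\notin D$.
\end{definition}

\begin{lemma}[Formula for the overload]\label{lem:dual}
We have $\omega=\max_{D\subseteq V}\bigl(b(D)-\chi(D)\bigr)$, where $D$ may be empty or disconnected.
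\end{lemma}

\begin{proof}
Every proper splitting and every $D$ satisfy
\begin{equation}\label{eq:dual}
\sum_{i\in V}(h_i-m_i)_+\ge\sum_{i\in D}(h_i-m_i)\ge b(D)-\chi(D),
\end{equation}
because an edge inside $D$ contributes its whole bond dimension to the loads in $D$.

Take a proper splitting of overload $\omega$. Write $i\to k$ if $h_{ki}$ exceeds its lower bound, which is $1$ if $B_{ki}$ is heavy and $0$ otherwise. In that case, moving a unit from $h_{ki}$ to $h_{ik}$ transfers one unit of load from $i$ to $k$. Let $D$ consist of the vertices with $h_i>m_i$ and all vertices reachable from them. No vertex of $D$ has $h_i<m_i$, since transfers along a path would then reduce the overload. Moreover, $h_{ki}$ is at its lower bound whenever $i\in D$ and $k\notin D$. So both inequalities in \eqref{eq:dual} are equalities.
\end{proof}

Let $B=B_{ij}$ be a heavy branch that is minimal under inclusion. Then $B_{li}$ is light for all $l\ne j$, so $\chi(B)=m_i>r_{ij}$ by \eqref{eq:delta}. In particular, $i$ is not a leaf. Let $G^\flat$ be the smaller tree in which $B$ is contracted to the leaf $i$, with the remaining bond dimensions unchanged. Its Euler number is $\chi^\flat=\chi-m_i+r_{ij}$.

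\begin{lemma}[Contracting a minimal heavy branch]\label{lem:peel}
The least overloads of $G$ and $G^\flat$ satisfy $\omega\le\omega^\flat+1$.
\end{lemma}

\begin{proof}
Take a proper splitting of $G^\flat$ with overload $\omega^\flat$. Call an arc $(u,w)$ \textit{empty} if it points away from $i$ and $h_{uw}=0$. On every empty arc, reset $h_{uw}=1$ and $h_{wu}=r_{uw}-1\ge1$. All arcs pointing away from $i$ now have positive values.

We claim that at each $u\ne i$, the change in $(h_u-m_u)_+$ is at most the change in $h_u$. If no empty arc left $u$, then the load did not decrease, and the claim is clear. If an empty arc $(u,w)$ left $u$, then $B_{uw}$ is light in $G^\flat$, so $r_{uw}=m_u$. The load was then at least $m_u$ before the change. Afterwards, $u$ receives $m_u-1$ from $w$ and at least $1$ from the direction of $i$. So the load is still at least $m_u$, and the two changes are equal.

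The total load is constant, and the load of the leaf $i$ dropped by at most $1$. Hence the vertices other than $i$ now have total overload at most $\omega^\flat+1$.

Extend the splitting to $G$ by $h_{kk'}=0$ for $k\in B\setminus\{i\}$, where $k'$ is the neighbour towards $i$. The branches $B_{kk'}$ are light, and branches disjoint from $B$ have the same type in both trees. So the extension is proper. Each $k\in B\setminus\{i\}$ has load $m_k$, and $i$ has load at most $r_{ij}<m_i$.
\end{proof}

\begin{theorem}[Exact value]\label{thm:exact}
Let $G$ be a tree with all $r_{ij}\ge2$, over any field. For arbitrary physical dimensions, every $T\in\TN(G,\br)$ satisfies $\rk(T)\ge\chi+\omega$. If moreover $n_i\ge m_i$ for all $i$, then
\[
\Rmin(G,\br)=\chi+\omega=\chi+\max_{D\subseteq V}\bigl(b(D)-\chi(D)\bigr),
\]
and the minimum is attained by a tensor with exactly $\chi+\omega$ nonzero entries, all equal to $1$.
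\end{theorem}

\begin{proof}
\textbf{Lower bound.} We assume that $\Bbbk$ is infinite and use induction on $|V|$. If no branch is heavy, as for $|V|=2$, then $\omega=0$ by Example \ref{ex:unimodal}, and \eqref{eq:chi-bound} applies.

For a minimal heavy branch $B=B_{ij}$, let $T^\flat$ be the tensor on $G^\flat$ obtained by merging the factors in $B$. Then $\rk(T^\flat)=\rk(T_{B_{ji}})$, so Lemma \ref{lem:cut} and \eqref{eq:chi-bound} give
\begin{equation}\label{eq:peel}
\rk(T)\ge\rk(T^\flat)+m_i-r_{ij}.
\end{equation}
If this is strict for some $B$, then induction and Lemma \ref{lem:peel} give $\rk(T)\ge\chi+\omega^\flat+1\ge\chi+\omega$. We may thus assume equality in \eqref{eq:peel} for every minimal heavy branch.

Fix a shortest decomposition of $T$, with $N$ terms. For $B=B_{ij}$ as above, choose $k\ne j$ with $r_{ki}=m_i$. Then
\[
m_i\le\dim L_{ki}\le\dim L_{ij}\le N+r_{ij}-\dim L_{ji}\le N+r_{ij}-\rk(T^\flat)=m_i.
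\]
Equality throughout has three consequences. First, $B$ is tight and $\dim K_{ij}=m_i-r_{ij}>0$. Second, $L_{ki}=L_{ij}$, so $Z=L_{B\setminus B_{ki}}$ satisfies $ZL_{ij}=ZL_{ki}=L_{ij}$, and thus $Z\subseteq S_{ij}$. Third, $L_{ki}\cap K_{ki}=0$, because $\dim L_{ki}=r_{ki}$.

Take $0\ne\kappa\in K_{ij}\subseteq L_{ki}$. Then $\kappa\notin K_{ki}=(ZL_{ji})^\perp$, so $z\kappa\in\wK_{ij}\setminus K_{ij}$ for some $z\in Z$. Let $\eta_B\in\mathbb V_B^*$ represent $z\kappa$. We have $T(\eta_B)\ne0$. By Lemma \ref{lem:orth}, $T(\eta_B\otimes\eta_{B'})=0$ for any two disjoint minimal heavy branches $B$ and $B'$.

Now let $D\subseteq V$ be connected. The $b(D)$ heavy branches adjacent to $D$ are pairwise disjoint. Each such branch $C$ contains a minimal heavy branch $B$, and we can choose $\zeta\in\mathbb V_{C\setminus B}^*$ with $T(\eta_B\otimes\zeta)\ne0$. Merge each branch adjacent to $D$ into one factor, and apply Lemma \ref{lem:subst} to the lines spanned by these covectors. This gives $\rk(T_D)\ge b(D)$.

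For arbitrary $D$, apply \eqref{eq:partition} to the components of $D$ and the single vertices outside $D$. We obtain
\[
\rk(T)\ge b(D)+\sum_{i\notin D}m_i-\sum_{\{i,j\}\in E,\ \{i,j\}\not\subseteq D}r_{ij}=\chi+b(D)-\chi(D).
\]
Lemma \ref{lem:dual} completes the induction.

\textbf{Upper bound.} Let $n_i\ge m_i$ for all $i$, so that $\br$ is admissible. If $\br$ is unimodal, the claim follows from Example \ref{ex:unimodal} and Theorem \ref{thm:attain}. Assume that it is not.

Any two branches are nested, are disjoint, or cover $V$. If two light branches covered $V$, then the complement of one would lie in the other. Some edge would then have two light sides, and $\br$ would be unimodal. So any two light branches are nested or disjoint.

Take a proper splitting of overload $\omega$. Among the branches $B_{ij}$ with $h_{ij}=0$, the maximal ones are light and pairwise disjoint. Inside each of them, reset $h_{kk'}=0$ and $h_{k'k}=r_{kk'}$ for all $k$, where $k'$ is the neighbour towards $j$. Each vertex $k$ of these branches now has load $m_k$, and all other loads are unchanged. So the splitting is still proper, and its overload is still $\omega$. In addition, $h_{ij}=0$ now implies $h_{ki}=0$ for all $k\ne j$.

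If $h_{ij}=0$ for some $j$, then (S1) and (S2) hold at $i$ with this $j$. If all $h_{ik}\ge1$ and $h_i\le m_i$, then they hold with any $j$ such that $r_{ij}=m_i$. Every other vertex satisfies the hypotheses of Lemma \ref{lem:local}(b). By Lemmas \ref{lem:local} and \ref{lem:count}, $\TN(G,\br)$ contains a sum of
\[
\sum_i\max\{m_i,h_i\}-\sum_{\{i,j\}\in E}r_{ij}=\chi+\omega
\]
basis tensors. They are distinct by the lower bound.
\end{proof}

In Example \ref{ex:spider}, we have $\chi=k+2$. Taking $D$ to be the centre gives $b(D)-\chi(D)=k-2$. So the least CP rank is $2k$.

Our two questions are thus answered as follows.

\begin{enumerate}[label=A\arabic*]
\item \textbf{Attainment:} An admissible tuple satisfies $\Rmin(G,\br)=\chi$ if and only if it has an admissible splitting.
\item \textbf{Exact value:} If all $r_{ij}\ge2$ and all $n_i\ge m_i$, then $\Rmin(G,\br)=\chi+\omega$.
\end{enumerate}

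\section{Practical criteria for common formats}\label{sec:practical}
For the usual formats, the splitting can often be eliminated from the criterion. The first case includes all star graphs.

\begin{corollary}[Unimodal tuples]
An admissible tuple satisfies $\Rmin(G,\br)=\max r_{ij}$ if and only if it is unimodal.
\end{corollary}

\begin{proof}
For every vertex $i$, we have $\chi=m_i+\sum_{l\in\nb(i)}\delta_{li}$. So $\chi\ge\max r_{ij}$, with equality exactly for unimodal tuples. Now apply \eqref{eq:chi-bound}, Example \ref{ex:unimodal} and Theorem \ref{thm:attain}.
\end{proof}

Next, let $G$ be the path $1,\dots,d$, and write $r_v=r_{v,v+1}$. Then
\[
\chi=r_1+\sum_{v=2}^{d-1}(r_v-r_{v-1})_+.
\]
Call an inner vertex $v$ an \textit{ascent} if $r_v>r_{v-1}$ and a \textit{descent} if $r_v<r_{v-1}$. At such a vertex, admissibility gives $n_v\ge2$ and
\begin{equation}\label{eq:q}
q_v:=\left\lceil\frac{|r_v-r_{v-1}|}{n_v-1}\right\rceil\le\min\{r_{v-1},r_v\}.
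\end{equation}

\begin{corollary}[Tensor trains]
An admissible tuple on a path satisfies $\Rmin(G,\br)=\chi$ if and only if
\begin{equation}\label{eq:tt}
q_u+q_v\le r_u+\sum_{u<w<v}(r_w-r_{w-1})_+
\end{equation}
for every descent $u$ and every ascent $v>u$.
\end{corollary}

\begin{proof}
Put $x_v=h_{v,v+1}$, so that $0\le x_v\le r_v$. At the two leaves, (S1) and (S2) always hold. At an inner vertex $v$, condition (S1) reads
\[
x_v\ge x_{v-1}-(r_{v-1}-r_v)_+.
\]
Condition (S2) reads $x_v\ge q_v$ at a descent and $x_{v-1}\le r_{v-1}-q_v$ at an ascent. If $r_{v-1}=r_v$, it asks that $x_v\ge1$ or $x_{v-1}<r_{v-1}$, which follows from (S1).

The least sequence satisfying all the lower bounds is
\[
x_v=\max\Bigl(\{0\}\cup\Bigl\{q_u-\sum_{u<w\le v}(r_{w-1}-r_w)_+:u\le v\text{ is a descent}\Bigr\}\Bigr).
\]
By \eqref{eq:q}, it satisfies $x_v\le r_v$, and $r_{v-1}-q_v\ge0$ at every ascent. So an admissible splitting exists if and only if
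\[
q_u+q_v\le r_{v-1}+\sum_{u<w<v}(r_{w-1}-r_w)_+
\]
for every descent $u$ and every ascent $v>u$. The right-hand side equals that of \eqref{eq:tt}.
\end{proof}

For example, if all physical dimensions are $2$, then $(2,3,2,3,2)$ has least CP rank $\chi=4$. The tuple $(2,4,2,3,2)$ is also admissible, but it cannot be realised with $\chi=5$ terms.

On a general tree, the bound is attained as soon as \eqref{eq:adm} holds with some room to spare.

\begin{corollary}[Admissibility with slack]
Let $G$ have $\ell$ leaves. If every arc satisfies $\ell\le r_{ij}\le n_i\prod_{k\ne j}\lfloor r_{ik}/\ell\rfloor$, then $\Rmin(G,\br)=\chi$.
\end{corollary}

\begin{proof}
Label the positive integers cyclically by the leaves. Let $h_{ij}$ be the number of $t\le r_{ij}$ whose label lies in $B_{ij}$. This is a splitting. The branches $B_{ki}$ at a vertex $i$ are disjoint, so $h_i\le m_i$. Every branch contains a leaf, so $h_{ik}\ge\lfloor r_{ik}/\ell\rfloor\ge1$, and (S2) follows.
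\end{proof}

In particular, consider a hierarchical Tucker format whose inner vertices have degree three and trivial physical spaces. Every admissible tuple with $\max r_{ij}\le\lfloor\min r_{ij}/\ell\rfloor^2$ has least CP rank $\chi$.

We do not determine $\Rmin$ when there is no admissible splitting and, in addition, some $r_{ij}=1$ or some $n_i<m_i$. The last example shows that the least CP rank can then be smaller than the least number of nonzero entries. It uses a degeneration in the style of Sch\"onhage \cite{Sch} and the interpolation argument of \cite{CJZ}.

\begin{example}
Let $\Bbbk=\mathbb C$ and $s\ge2$. Take a basis $a_l,x_{jkl}$ of $\mathbb C^{s+s^3}$ and a basis $b_j$ of $\mathbb C^s$, with all indices in $\{1,\dots,s\}$. Put
\[
T=\sum_{j,k,l}\bigl(x_{jkl}\otimes b_j\otimes b_k\otimes a_l+a_l\otimes b_j\otimes b_k\otimes x_{jkl}\bigr).
\]
The slices along the first factor are independent, as are those along the last. The middle flattening pairs the $2s^2$ independent tensors $\sum_jx_{jkl}\otimes b_j$ and $a_l\otimes b_j$ with the independent tensors $b_k\otimes a_l$ and $\sum_kb_k\otimes x_{jkl}$. So $T$ has tensor train rank $\br=(s^3+s,2s^2,s^3+s)$, and $\chi=2(s^3-s^2+s)$.

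With $b=\sum_jb_j$, there is a tensor $T'$ such that
\[
\sum_{j,k,l}(a_l+\varepsilon x_{jkl})\otimes b_j\otimes b_k\otimes(a_l+\varepsilon x_{jkl})-\sum_la_l\otimes b\otimes b\otimes a_l=\varepsilon T+\varepsilon^2T'.
\]
Hence $\rk(T+\varepsilon T')\le s^3+s$ for $\varepsilon\ne0$. In particular, $\chi$ is not a lower bound for the border rank. Interpolating the quadratic polynomial $(T+\varepsilon T')^{\otimes2}$ at three nonzero points gives $\rk(T\otimes T)\le3(s^3+s)^2$. For $s=8$ this is $811200$, whereas $\chi^2=831744$.

The tensor $T\otimes T$ has rank $(\br,1,\br)$ on the path with eight vertices. Every tensor of that rank is a product of two tensors of rank $\br$, so it has at least $\chi^2$ nonzero entries. For $s=8$, the least CP rank of this tuple is therefore strictly smaller than its least number of nonzero entries. It is also strictly smaller than the product of the least CP ranks of its two halves.
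\end{example}

\end{document}
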